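# Optimal Worst-Case Complexity of Non-Lipschitzian Penalized Optimization and Sharpness of the SQR Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a smooth nonnegative loss with a separable, possibly non-Lipschitzian penalty, Bian and Chen proved that their smoothing quadratic regularization (SQR) algorithm finds an $\epsilon$ scaled stationary point in $O(\epsilon^{-2})$ iterations. We study how far this can be improved when the output must be no worse than the initial point. Fix a concave, piecewise $C^2$ penalty and bounds on the smoothness, the initial value and the level set. We prove that the query complexity in every dimension $n\ge s$ is that of a smooth problem in $s$ variables, where $s$ is an explicit step function of the bound on the initial value. Combined with recent lower bounds on the cube, this gives the optimal exponent $2-4/(s+1)$ for deterministic algorithms when $s\ge4$, and $2-8/(s+4)$ for randomized algorithms when $s\ge6$. We also show that SQR itself can need $\Omega(\epsilon^{-2})$ iterations in six variables. Its variant for Clarke stationary points can need $\Omega(\epsilon^{-3})$ iterations on globally Lipschitz functions of eight variables, which answers a question of Bian and Chen.

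## 1. Introduction

A worst-case bound leaves two questions open: whether the algorithm can really be that slow, and whether another algorithm is faster. We study both for the problem

$$\min_{x\in\mathbb R^n}\ f(x):=H(x)+\sum_{i=1}^n\varphi(|x_i|^p),\tag{1.1}$$

where $0<p\le1$ and $H:\mathbb R^n\to[0,\infty)$ has a Lipschitz gradient. The penalty $\varphi:[0,\infty)\to[0,\infty)$ always satisfies the assumption of Bian and Chen [2].

$(A_\varphi)$ $\varphi$ is $C^1$, $\varphi'$ is locally Lipschitz, and for some $\alpha>0$ we have $0\le\varphi'(t)\le\alpha$ and $\max\{1,t\}|\varphi''(t)|\le\alpha$ for almost all $t>0$.

In section 3 we add a condition that holds for all six penalties listed in [2]; see Appendix A.

$(B_\varphi)$ $\varphi$ is concave, $\varphi(0)=0$, $\varphi\not\equiv0$, and $\varphi$ is $C^2$ outside a finite set.

A point $x$ is an *$\epsilon$ scaled stationary point* if $\|G(x)\|_\infty\le\epsilon$, where

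$$G_i(x)=x_i\nabla_iH(x)+p|x_i|^p\varphi'(|x_i|^p).$$

For $p=1$, it is an *$\epsilon$ Clarke stationary point* if some element of $\partial f(x)$ has $\ell_\infty$ norm at most $\epsilon$. The SQR algorithm of [2] finds the first kind of point in $O(\epsilon^{-2})$ iterations, and its variant SQR$_1$ finds the second in $O(\epsilon^{-3})$. The constants depend on the smoothness of $H$, the initial value and the radius of a level set. The exponent $2$ recurs in later first order methods for non-Lipschitzian problems [3, 9].

For smooth minimization, the exponent $2$ is optimal when the dimension grows with $1/\epsilon$ [6]. Ou, Paudice, and Wang [14] recently proved it optimal on $\mathbb R^d$ for each fixed $d\ge6$; see also [20]. Hamaguchi, Marumo, and Takeda [11] give $\Omega(\epsilon^{-2})$ bounds for composite problems in which the nonsmooth term is chosen with the instance. On a cube of fixed dimension, smaller exponents are possible [5, 17], and most of them are determined in [14]. These results do not give the complexity of (1.1) for a fixed penalty and unrestricted $n$.

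Our first result does so. Suppose that $\nabla H$ is $L$-Lipschitz and $f(x^0)\le\Delta$. Put $\psi(t)=\varphi(t^p)$ and

$$b=\inf_{t>0}\Big(\frac t2+\frac{\psi(t)}{Lt}\Big),\qquad c=\frac{Lb^2}{2},\qquad s=\Big\lceil\frac\Delta c\Big\rceil-1.\tag{1.2}$$

Since $G(0)=0$, the task is trivial unless the output is restricted, so we require $f(x)\le f(x^0)$. Under $(B_\varphi)$, and with any fixed bound $R>b$ on the level set, we prove that this task is equivalent to a smooth problem in exactly $\min\{n,s\}$ variables. For $n\ge s$, the optimal numbers of queries are then

$$\widetilde\Theta\big(\epsilon^{-2+4/(s+1)}\big)\ \ \text{(deterministic, }s\ge4),\qquad \widetilde\Theta\big(\epsilon^{-2+8/(s+4)}\big)\ \ \text{(randomized, }s\ge6).$$

Thus the exponent $2$ can be lowered for all fixed data, uniformly in $n$, but no smaller exponent works for all $\Delta$.

The hardness of the cube is taken from [14]. Our contribution is the equivalence, its exact thresholds, and a reduction that removes the constraints of the cube at constant cost per query. The closest earlier ideas are the bounds on nonzero entries of minimizers and stationary points in [8, 10, 13], the thresholding maps in [4], and the forward–backward envelope [16].

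Our second result is that both bounds in [2] are sharp, for every penalty satisfying $(A_\varphi)$, every $L>\alpha$, and all values of the algorithms' parameters. Bian and Chen ask at the end of [2, section 4] whether global Lipschitz continuity of $f$ improves the order of SQR$_1$ for a nonconvex penalty. The answer is no.

As in Cartis, Gould, and Toint [7], we prescribe the iterates and then interpolate. Their iterates are unbounded, whereas ours must stay in a fixed box. We therefore place them on a snowflake curve in the sense of Assouad [1], following the idea behind Whitney's example [19]. Ríos-Zertuche [15] uses that idea to construct pathological subgradient sequences.

Section 2 treats the smooth reference problem, section 3 proves the equivalence, and section 4 constructs the slow examples. The propositions are proved in Appendix B.

We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1$ for the vector of ones. The symbols $\lesssim$ and $\asymp$ hide positive constants independent of $\epsilon$ and $n$, and a tilde hides powers of $\log(1/\epsilon)$. A *cutoff* is a smooth, compactly supported function with values in $[0,1]$.

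## 2. Smooth problems in fixed dimension

A query returns the value and gradient of the unknown function at one point. All other computation is free. The complexity of a task is the least worst-case number of queries needed to solve it. A randomized algorithm must succeed with probability at least $2/3$ on each instance. Statements without a superscript "det" or "rand" hold for both kinds of algorithm.

**Definition 2.1.** A function $h:\mathbb R^d\to\mathbb R$ is *admissible* if $\nabla h$ is $1$-Lipschitz and $\{h\le h(0)\}\subset(-1,1)^d$. We denote by $Q_d(\epsilon)$ the complexity of finding, for admissible $h$, a point $u$ with $\|\nabla h(u)\|\le\epsilon$ and $h(u)\le h(0)$.

The following rates are those of cut and flow [5], as refined in [14], and of the randomized grid method of [14]. We include proofs because we need the descent condition.

**Proposition 2.2.** *We have $Q_1^{\rm det}(\epsilon)=O(\log(1/\epsilon))$. For fixed $d\ge2$,*

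$$Q_d^{\rm det}(\epsilon)=O(\epsilon^{-2+4/(d+1)}),\qquad Q_d^{\rm rand}(\epsilon)=O(\epsilon^{-2+8/(d+4)}).$$

*Proof.* See Appendix B. □

The known lower bounds concern a constrained task. Given $g$ with a $1$-Lipschitz gradient on $[0,1]^d$, one must find $u\in[0,1]^d$ such that $-\nabla g(u)$ is within distance $\epsilon$ of the normal cone at $u$. We call this distance the *residual*, and denote the complexity of the task by $Q_d^\square(\epsilon)$. By [14, Theorems 1 and 2], for fixed $d$,

$$Q_d^{\square,\rm det}(\epsilon)=\widetilde\Omega(\epsilon^{-2+4/(d+1)})\ \ (d\ge4),\qquad Q_d^{\square,\rm rand}(\epsilon)=\widetilde\Omega(\epsilon^{-2+8/(d+4)})\ \ (d\ge6).\tag{2.1}$$

These bounds transfer to $Q_d$ without loss.

**Proposition 2.3.** *There is $C=C(d)$ such that $Q_d^\square(C\epsilon)\le C\,Q_d(\epsilon)+1$ for all sufficiently small $\epsilon$.*

*Proof.* See Appendix B. □

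We also need a way to localize a function without changing the task.

**Lemma 2.4.** *Let $h$ be $C^1$, let $V=\{h\le h(v)\}$, and let $\chi$ be a cutoff equal to $1$ near $V$. Then $\Phi=\chi\cdot(h-h(v)-1)$ satisfies $\Phi(v)=-1$, $\{\Phi\le-1\}=V$, and $\nabla\Phi=\nabla h$ on $V$.*

*Proof.* Since $0\le\chi\le1$, the inequality $\Phi(u)\le-1$ forces $h(u)\le h(v)$. Near $V$ we have $\Phi=h-h(v)-1$. □

## 3. Optimal complexity for scaled stationary points

Let $\mathcal P_n(L,\Delta,R)$ be the set of pairs $(H,x^0)$ on $\mathbb R^n$ such that $H\ge0$, $\nabla H$ is $L$-Lipschitz, and

$$f(x^0)\le\Delta,\qquad \{f\le f(x^0)\}\subset[-R,R]^n.$$

An algorithm knows $x^0$ and the data $\varphi,p,L,\Delta,R$, and it queries $H$. Let $N_n(\epsilon)$ be the complexity, on this class, of finding an $\epsilon$ scaled stationary point $x$ with $f(x)\le f(x^0)$.

In this section we assume $(B_\varphi)$, and constants may depend on the data. Concavity gives $\psi(t)\ge\varphi(1)t$ on $[0,1]$. Hence $b\ge\min\{1/2,\varphi(1)/L\}>0$, and $s$ is well defined.

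### 3.1. Reduction algorithm

For $\beta\ge L$, the function $f$ is majorized by the model

$$m_\beta(y;x)=H(x)+\langle\nabla H(x),y-x\rangle+\frac\beta2\|y-x\|^2+\sum_i\psi(|y_i|).$$

Since $H\ge0$, a gradient step from $x$ shows that

$$\|\nabla H(x)\|^2\le2LH(x).\tag{3.1}$$

**Lemma 3.1.** *Suppose that $f(x^0)\le\Delta$ and $G(x^0)\ne0$. Every minimizer $x^1$ of $m_L(\cdot\,;x^0)$ has at most $s$ nonzero entries and satisfies $f(x^1)<f(x^0)$.*

*Proof.* Put $q_z(t)=\frac L2(t-z)^2+\psi(|t|)$. By (1.2), the point $0$ minimizes $q_b$, so $\min q_b=c$. Suppose that some $t\ne0$ minimizes $q_z$. Then $q_z(t)\le q_z(0)$ gives $|z|\ge b$. Since $\psi$ is nondecreasing,

$$q_z(t)\ge q_b(bt/z)\ge c.$$

Now take $z_i=x_i^0-\nabla_iH(x^0)/L$. Completing the square and using (3.1), we get

$$m_L(x^1;x^0)=H(x^0)-\frac{\|\nabla H(x^0)\|^2}{2L}+\sum_iq_{z_i}(x_i^1)\ \ge\ c\,\|x^1\|_0.$$

Because $G(x^0)\neq0$, the point $x^0$ does not minimize the model. Thus $m_L(x^1;x^0)<f(x^0)\le\Delta$, and both claims follow. □

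Let $d=\min\{n,s\}$.

> **Reduction Algorithm.**
>
> **Step 0.** Query $x^0$. If $G(x^0)=0$, return $x^0$.
>
> **Step 1.** Compute a minimizer $x^1$ of $m_L(\cdot\,;x^0)$. If $d=0$, return $x^1=0$. Otherwise choose a set $S$ of $d$ indices containing the support of $x^1$.
>
> **Step 2.** For $v\in\mathbb R^S$, put $x_i(v)=\operatorname{sign}(v_i)|v_i|^{2/p}$ for $i\in S$, and $x_i(v)=0$ for $i\notin S$. Let $h_1(v)=f(x(v))$, and define $v^1$ by $x(v^1)=x^1$. Form $\Phi$ from $h_1$ and $v^1$ as in Lemma 2.4, with a fixed cutoff equal to $1$ near $[-R^{p/2},R^{p/2}]^d$.
>
> **Step 3.** Solve the task of Definition 2.1 to accuracy $\epsilon/C$ for $h(u)=\Phi(v^1+3R^{p/2}u)/C_0$. Return $x(v^1+3R^{p/2}u)$.

The constants $C_0$ and $C$ are chosen in the proof of Theorem 3.3.

### 3.2. Theoretical results

Lemma 3.1 charges at least $c$ for each remaining variable. The next lemma shows that any larger amount pays for a variable along which the objective is flat.

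**Lemma 3.2.** *Let $c'>c$ and $R>b$. There are a number $m<c'$, an interval $I=[\tau-\rho,\tau+\rho]\subset(0,R)$ with $\rho>0$, and a convex $C^1$ function $A:\mathbb R\to\mathbb R$ such that $\inf A>0$, $\operatorname{Lip}(A')<L$, and*

$$A(t)+\psi(|t|)\ge m\quad\text{for all }t,\ \text{with equality on }I.$$

*If $p<1$ and $\varphi'>0$ everywhere, then $A$ is strongly convex.*

*Proof.* Choose $z\in(b,R)$ with $Lz^2/2<c'$. By (1.2), the point $0$ does not minimize $q_z$. This persists under small changes of $z$ and $L$. Hence, for some $L_1\in(0,L)$ and all $z$ in a small interval, the function

$$q(t)=\frac{L_1}2(t-z)^2+\psi(|t|)$$

has a global minimizer $\tau\in(0,z]$ with $q(\tau)<c'$. We have $z=\tau+\psi'(\tau)/L_1$. By avoiding finitely many values of $z$, we may therefore assume that $\psi$ is $C^2$ near $\tau$.

Put $\zeta=(L-L_1)/2$. Since $q''(\tau)\ge0$ and $\psi$ is concave, there is an interval $U=[\tau-\rho_0,\tau+\rho_0]\subset(0,R)$ on which $-\zeta\le q''\le L_1$. For $0<\rho\le\zeta\rho_0/(2L)$, define a $C^1$ function $E$ by

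$$E(\tau)=E'(\tau)=0,\qquad E''=-q''\ \text{on }I,\qquad E''=\zeta\ \text{off }I.$$

The function $q+E$ equals $q(\tau)$ on $I$ and is convex on $U$. Hence it is at least $q(\tau)$ on $U$. Also $E''\ge\zeta-L$ on $I$, so

$$E(t)\ge\frac\zeta2(t-\tau)^2-L\rho|t-\tau|\ge-\frac{L^2\rho^2}{2\zeta}.$$

The middle expression is nonnegative off $U$. Thus $q+E\ge q(\tau)$ everywhere. Set

$$A(t)=\frac{L_1}2(t-z)^2+E(t)+\frac{L^2\rho^2}\zeta,\qquad m=q(\tau)+\frac{L^2\rho^2}\zeta.$$

Then $\inf A>0$, and $m<c'$ for small $\rho$. Off $I$ we have $A''=L_1+\zeta<L$. On $I$ we have

$$L_1+\zeta\ge A''(t)=-\psi''(t)\ge p(1-p)\varphi'(t^p)t^{p-2}\ge0.$$

This proves the remaining claims. □

**Theorem 3.3.** *Assume $(A_\varphi)$ and $(B_\varphi)$. Let $0<p\le1$, $L,\Delta>0$, $R>b$, and $d=\min\{n,s\}$. If $d=0$, one query suffices. Otherwise there is a constant $C$, depending only on $\varphi,p,L,\Delta,R$, such that*

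$$Q_d(C\epsilon)-1\ \le\ N_n(\epsilon)\ \le\ Q_d(\epsilon/C)+2\qquad\text{for all }\epsilon>0.$$

*This holds for deterministic and for randomized algorithms. If $p<1$ and $\varphi'>0$ everywhere, the lower bound holds even when $H$ is restricted to be strongly convex.*

*Proof.* Since $d\le s$, constants that depend on $d$ are bounded in terms of the data.

*Upper bound.* We analyze the Reduction Algorithm. Lemma 3.1 justifies Step 1 and settles the case $d=0$. In Step 2 we have $h_1(v)=H(x(v))+\sum_{i\in S}\varphi(v_i^2)$, so

$$\nabla_ih_1(v)=\frac2p|v_i|^{2/p-1}\nabla_iH(x(v))+2v_i\varphi'(v_i^2),\qquad G_i(x(v))=\frac p2v_i\nabla_ih_1(v).\tag{3.2}$$

Here $2/p-1\ge1$, and $\|\nabla H(x^1)\|\le\sqrt{2L\Delta}$ by (3.1). Hence, on a fixed box containing the support of the cutoff, $\nabla h_1$ is bounded and Lipschitz with constants depending only on the data. So $\nabla h$ is $1$-Lipschitz for a suitable $C_0$.

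The set $\{h_1\le h_1(v^1)\}$ lies in $[-R^{p/2},R^{p/2}]^d$, so $h$ is admissible by Lemma 2.4. By that lemma and (3.2), the output satisfies $f(x)\le f(x^1)$, and also $\|G(x)\|_\infty\le\epsilon$ if $C$ is large. After the queries at $x^0$ and $x^1$, each query to $h$ costs one query to $H$.

*Lower bound.* Let $h$ be admissible on $\mathbb R^d$. The point $-\nabla h(0)$ lies in $\{h\le h(0)\}$, so $\|\nabla h(0)\|\le\sqrt d$. Form $\Phi=\chi\cdot(h-h(0)-1)$ with a fixed cutoff that equals $1$ on $[-1,1]^d$ and is supported in $(-2,2)^d$. Then $\sup|\Phi|$ and $\operatorname{Lip}(\nabla\Phi)$ are bounded in terms of $d$.

Since $dc<\Delta$, we may apply Lemma 3.2 with $c'=\Delta/d$. Put $u_i(x)=2(x_i-\tau)/\rho$ for $i\le d$, and define

$$H(x)=\sum_{i\le d}A(x_i)+\xi\,\Phi(u(x))+\frac L2\sum_{i>d}x_i^2,\qquad x^0=(\tau,\dots,\tau,0,\dots,0).$$

For a small constant $\xi>0$, independent of $h$, we have $H\ge0$ and $\operatorname{Lip}(\nabla H)\le L$. Moreover, $H$ is strongly convex if $A$ is. The initial value is $f(x^0)=dm-\xi<\Delta$.

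If $f(x)\le f(x^0)$, Lemma 3.2 gives

$$\xi\,\Phi(u(x))+\frac L2\sum_{i>d}x_i^2\le-\xi.$$

In particular $\Phi(u(x))\le-1$. By Lemma 2.4, $h(u(x))\le h(0)$, so $|x_i-\tau|<\rho/2$ for $i\le d$. For small $\xi$, the same inequality gives $|x_i|\le R$ for $i>d$. Thus $(H,x^0)\in\mathcal P_n(L,\Delta,R)$.

At every such point $x$,

$$G_i(x)=\frac{2\xi x_i}\rho\,\nabla_ih(u(x)),\qquad x_i\ge\tau-\rho>0\qquad(i\le d).$$

A solution for $(H,x^0)$ with accuracy $\epsilon$ therefore gives a solution for $h$ with accuracy $C\epsilon$. After one query at $0$, each query to $H$ costs one query to $h$. □

Combining the theorem with (2.1) and Propositions 2.2 and 2.3 gives the exponents.

**Corollary 3.4.** *Under the assumptions of Theorem 3.3, uniformly in $n\ge s$,*

$$N_n^{\rm det}(\epsilon)=\widetilde\Theta(\epsilon^{-2+4/(s+1)})\ \ (s\ge4),\qquad N_n^{\rm rand}(\epsilon)=\widetilde\Theta(\epsilon^{-2+8/(s+4)})\ \ (s\ge6).$$

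*Both upper bounds hold without logarithms for all $s\ge2$ and all $n$. For $s=1$, $O(\log(1/\epsilon))$ queries suffice.*

For example, take $f(x)=H(x)+\sum_i|x_i|^{1/2}$ and $L=1$, so that $c=9/8$. The optimal deterministic exponent is $6/5$ for $9/2<\Delta\le45/8$, and it jumps to $4/3$ as $\Delta$ passes $45/8$. For $\Delta=10$ it is $14/9$, while the randomized exponent is $4/3$.

Scaled stationarity imposes no condition on zero entries. For the $\ell_p$ penalty, the same rates hold for a stronger criterion that does test them.

**Corollary 3.5.** *Let $\varphi(t)=\lambda t$ with $\lambda>0$, let $0<p<1$, and fix $\beta>L$. The bounds of Corollary 3.4 also hold for finding $x$ such that $f(x)\le f(x^0)$ and $\|y-x\|\le\epsilon$ for some minimizer $y$ of $m_\beta(\cdot\,;x)$.*

*Proof.* Given such an $x$, one query determines $y$. We have $f(y)\le f(x)$, and optimality of $y$ gives $\|G(y)\|_\infty\le R(L+\beta)\epsilon$. This proves the lower bounds.

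For the upper bounds, let $x$ be the output of the Reduction Algorithm and let $y$ minimize $m_\beta(\cdot\,;x)$. The first order condition and comparison with $0$ give the familiar threshold

$$|y_i|\ge\bar t:=(2\lambda(1-p)/\beta)^{1/(2-p)}\qquad\text{whenever }y_i\ne0.$$

Fix $\zeta\in(0,\bar t/10]$ with $\lambda p\zeta^{p-1}\ge1+\sqrt{2L\Delta}$. If $\|y-x\|>\zeta$, then $f(y)\le f(x)-(\beta-L)\zeta^2/2$, and we restart from $y$. This happens $O(1)$ times. Randomized calls can be checked and repeated, so the total failure probability can be kept below $1/3$.

Suppose now that $\|y-x\|\le\zeta$. If $y_i=0$, then $|x_i|\le\zeta$, and (3.1) gives $|G_i(x)|\ge|x_i|$. If $y_i\ne0$, the $i$th term of the model has second derivative at least

$$\beta\big(1-\tfrac p2(0.9)^{p-2}\big)\ge\beta/3$$

between $x_i$ and $y_i$. Its first derivative is $0$ at $y_i$ and $G_i(x)/x_i$ at $x_i$, where $|x_i|\ge0.9\bar t$. In both cases $|y_i-x_i|\lesssim|G_i(x)|$. Since $G(x)$ has at most $s$ nonzero entries, $\|y-x\|\lesssim\epsilon$. □

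## 4. Sharpness of the SQR bounds

In this section we assume only $(A_\varphi)$. We first recall the two algorithms of [2] in a common form. The smoothed objective $\tilde f(x,\mu)$ replaces $|x_i|$ in the penalty by $x_i^2/(2\mu)+\mu/2$ when $|x_i|\le\mu$. Put

$$\kappa(t,\mu)=8\alpha p\max\{|t|/2,\mu\}^{p-2},\qquad \omega(\mu)=\begin{cases}4\alpha p\mu^p&\text{for SQR},\\4\alpha\mu^3/\mu_0^2&\text{for SQR}_1.\end{cases}$$

With $\tilde g=\nabla_x\tilde f(x^k,\mu_k)$ and $\kappa_i=\kappa(x_i^k,\mu_k)$, the trial step $v$ is given by

$$v_i=-\tilde g_i\Big/\max\Big\{\beta_k+\kappa_i,\ |\tilde g_i|\sqrt{\kappa_i/(2\omega(\mu_k))}\Big\}.\tag{4.1}$$

The acceptance test, in the form [2, (3.25)] used in the analysis there, is

$$H(x^k+v)\le H(x^k)+\langle\nabla H(x^k),v\rangle+\tfrac12\beta_k\|v\|^2.\tag{4.2}$$

As long as all steps are accepted, $\beta_k=\beta_0$. After an accepted step, $\mu_{k+1}=\mu_k$ if $\tilde f(\cdot,\mu_k)$ has dropped by more than $\omega(\mu_k)$. Otherwise $\mu_{k+1}=\sigma\mu_k$, where $0<\sigma<1$.

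The reported points start at $z^0=x^0$, and $z^{k+1}$ is either $z^k$ or $x^k$. In the latter case, SQR$_1$ replaces entries of modulus below $\mu_k$ by zero.

**Theorem 4.1.** *Let $\varphi$ satisfy $(A_\varphi)$, let $0<p\le1$ and $L>\alpha$, and fix any values of the algorithms' parameters. There are constants $\Delta,R,C$ such that the following statements hold for all sufficiently small $\epsilon$.*

*(i) On some instance in $\mathcal P_6(L,\Delta,R)$, no point $x^k$ or $z^k$ of SQR with $k\le\epsilon^{-2}/C$ is an $\epsilon$ scaled stationary point.*

*(ii) Let $p=1$. On some instance in $\mathcal P_8(L,\Delta,R)$ whose objective is $C$-Lipschitz on $\mathbb R^8$, no point $x^k$ or $z^k$ of SQR$_1$ with $k\le\epsilon^{-3}/C$ is an $\epsilon$ Clarke stationary point.*

*In both cases $f$ is coercive and $\tilde f(x^0,\mu_0)=f(x^0)$.*

The instances depend on $\epsilon$. By the last assertion and [2, Lemma 3.4], all iterates stay in $[-R,R]^n$. Hence the constants in [2, Theorems 3.9 and 4.4] are uniformly bounded on these instances, and both orders are exact. The theorem also covers the choice $\beta_0=L$.

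The slowness in (ii) comes from two variables of size about $\epsilon$ that move around a loop. Their gradient has size $\epsilon$, but (4.1) moves them by only about $\epsilon^2$, so each step gains about $\epsilon^3$. The other six variables keep successive turns of the loop apart. They follow the curve provided by the next proposition.

**Proposition 4.2.** *There is an absolute constant $K\ge1$ with the following property. Let $a:\mathbb R\to(0,\infty)$ be smooth with $|a'|,|a''|\le a/K$. Let $T\ge1$ satisfy $\int_0^Ta^2\le1$. Then there is a smooth curve $Y:[0,T]\to\mathbb R^6$ such that, with absolute constants,*

$$\|Y\|\lesssim1,\qquad\|Y''\|\lesssim a,\qquad\|Y(\tau')-Y(\tau)\|^2\asymp\min\{1,\tau'-\tau\}\int_\tau^{\tau'}a^2\quad(\tau<\tau').$$

*Proof.* See Appendix B. □

We use the $C^{1,1}$ form of Whitney's extension theorem [12, 18]. Suppose that distinct points $x^k\in\mathbb R^n$, numbers $F_k$ and vectors $g^k$ satisfy

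$$\|g^k-g^j\|\le\Lambda\|x^k-x^j\|,\qquad|F_k-F_j-\langle g^j,x^k-x^j\rangle|\le\Lambda\|x^k-x^j\|^2\tag{4.3}$$

for all $j,k$. Then there is $F:\mathbb R^n\to\mathbb R$ with $F(x^k)=F_k$, $\nabla F(x^k)=g^k$, and $\operatorname{Lip}(\nabla F)\le C(n)\Lambda$.

*Proof of Theorem 4.1.* We choose constants in this order: $M\ge1$ large, $B$ large, and $\xi\in(0,1)$ small. They do not depend on a further small parameter $\delta$, which will be a constant multiple of $\epsilon$.

*Step 1: the prescribed sequence.* In case (i), let $a\equiv\delta$ and $T=\delta^{-2}$. In case (ii), let $T=\delta^{-3}/2$ and

$$\rho(\tau)=\delta+6\mu_0e^{-\delta\tau/2},\qquad a(\tau)=\delta\sqrt{\rho(\tau)},\qquad W(\tau)=\rho(\tau)\big(e^{\cos\delta\tau},e^{\sin\delta\tau}\big).$$

In the latter case, $\int_0^Ta^2\le\frac12+12\mu_0\delta$ and $|a'|,|a''|\le\delta a$. So Proposition 4.2 applies in both cases.

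For $0\le k\le N:=\lfloor T/\xi\rfloor$, put

$$y^k=B\mathbf 1+MY(k\xi),\qquad w^k=W(k\xi),\qquad x^k=(y^k,w^k),$$

and write $a_k=a(k\xi)$ and $\rho_k=\rho(k\xi)$. In case (i), the block $w$ and all statements about $w$ or $\rho$ are omitted. Take $B>\max\{2,4\mu_0\}$ so large that the entries of $y^k$ lie in $[B/2,2B]$ and those of $w^k$ lie in $(0,2B]$.

For $k<N$, define

$$v^k=x^{k+1}-x^k,\qquad\kappa_i^k=8\alpha p(x_i^k/2)^{p-2},\qquad g_i^k=-(\beta_0+\kappa_i^k)v_i^k,$$

$$D_k=-\langle g^k,v^k\rangle,\qquad F_k=-\sum_{l<k}D_l.$$

The functions $\log W_i$ have first derivatives $O(\delta)$ and second derivatives $O(\delta^2)$. At each $\tau$, one of the two first derivatives has modulus at least $(1/\sqrt2-1/2)\delta$. Hence the ratios $q_i^k=w_i^{k+1}/w_i^k-1$ satisfy

$$\|q^k\|\asymp\xi\delta,\qquad\|q^{k+1}-q^k\|\lesssim\xi^2\delta^2.$$

The $w$ block of $g^k$ has entries $-(\beta_0w_i^k+16\alpha)q_i^k$. Therefore

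$$\|g_w^k\|\asymp\xi\delta,\qquad\|g_w^{k+1}-g_w^k\|\lesssim\xi^2\delta^2.\tag{4.4}$$

On the $w$ block, both $(v_i^k)^2$ and $\kappa_i^k(v_i^k)^2$ are $O(\xi^2\delta^2\rho_k)=O(\xi^2a_k^2)$. On the $y$ block, $\|y^{k+1}-y^k\|\asymp M\xi a_k$ and $\kappa_i^k\lesssim1/B$. Thus, with constants independent of $M,B,\xi,\delta$,

$$\|v^k\|^2\asymp M^2\xi^2a_k^2,\qquad\sum_i\kappa_i^k(v_i^k)^2\lesssim(M^{-2}+B^{-1})\|v^k\|^2.$$

Put $E_k=c_0M^2\xi^2a_k^2$ with a small constant $c_0>0$. This sequence is nonincreasing. For large $M$ and $B$,

$$\sum_i\kappa_i^k(v_i^k)^2\le\sigma^3E_k,\qquad E_k\le\beta_0\|v^k\|^2\le D_k\lesssim E_k.\tag{4.5}$$

Fix $M$ and $B$. From now on, implicit constants may depend on them, but not on $\xi$ or $\delta$.

*Step 2: the interpolation conditions.* We prove (4.3) with $\Lambda\lesssim\xi$. Take distinct $j,k<N$. Put $r=\|x^k-x^j\|$ and $\ell=\xi|k-j|$, and let $I$ be the integral of $a^2$ over the interval between $j\xi$ and $k\xi$. By Proposition 4.2,

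$$r^2\gtrsim\min\{1,\ell\}\,I\gtrsim\min\{1,\ell\}^2\max\{a_j,a_k\}^2.$$

In particular, the points are distinct.

Suppose first that $\ell\le1$. We have $\|g^{l+1}-g^l\|\lesssim\xi^2a_l$. On the $y$ block this follows from $\|Y''\|\lesssim a$ and the Lipschitz continuity of $t^{p-2}$ on $[B/2,2B]$. On the $w$ block it follows from (4.4), since $a\ge\delta^{3/2}$. Thus $\|g^l-g^j\|\lesssim\xi\ell a_j\lesssim\xi r$ for all $l$ between $j$ and $k$. Summing over the steps between these indices gives

$$|F_k-F_j-\langle g^j,x^k-x^j\rangle|=\Big|\sum_l\langle g^l-g^j,v^l\rangle\Big|\lesssim\xi\ell^2a_j^2\lesssim\xi r^2.$$

Suppose next that $\ell>1$, so that $I\lesssim r^2$. By (4.5), $|F_k-F_j|\lesssim\xi I$. The $y$ blocks of $g^j$ and $g^k$ have norms $O(\xi\max\{a_j,a_k\})=O(\xi r)$. For the $w$ block, we use (4.4), $I\ge\delta^3\ell$, and $\delta\|W'\|\lesssim a^2$ to obtain

$$\|g_w^k-g_w^j\|\lesssim\xi\delta\min\{1,\delta\ell\}\le\xi\sqrt I,\qquad|\langle g_w^j,w^k-w^j\rangle|\lesssim\xi I.$$

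This proves (4.3) in both ranges.

*Step 3: the instance.* Let $F$ be the extension of these data. We have $F(x^0)=0$ and $\|\nabla F(x^0)\|\lesssim\xi$. Multiply $F$ by a fixed cutoff equal to $1$ near $[0,2B]^n$. The result, still denoted by $F$, interpolates the same data, and $|F|$, $\|\nabla F\|$ and $\operatorname{Lip}(\nabla F)$ are all $O(\xi)$.

Let $J=[B/2,2B]$ in case (i), and $J=[0,2B]$ in case (ii). Assumption $(A_\varphi)$ gives

$$|\psi''(t)|\le\alpha p\,t^{p-2}\quad\text{for almost all }t>0.\tag{4.6}$$

On $J$, we have $0\le\psi'\le\alpha$ and $\operatorname{Lip}(\psi')\le\alpha$. This follows from $J\subset[1,\infty)$ in case (i), and from $\psi=\varphi$ in case (ii). With $\Pi$ denoting projection, define $A$ by

$$A'(t)=-\psi'(\Pi_Jt)+\alpha\,\Pi_{[-2,2]}(t-\Pi_Jt),\qquad\min A=1.$$

Then $A$ is coercive and globally Lipschitz, $\operatorname{Lip}(A')\le\alpha$, and $A+\psi$ is constant on $J$. Set

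$$H(x)=F(x)+\sum_iA(x_i).$$

For small $\xi$, we have $H\ge0$ and $\operatorname{Lip}(\nabla H)\le L$. The objective $f$ is coercive uniformly in $\delta$, and $f(x^0)$ does not depend on $\delta$. This provides $\Delta$ and $R$. When $p=1$, the function $f$ is also globally Lipschitz, uniformly in $\delta$. By construction,

$$f(x^k)-f(x^0)=F_k,\qquad\nabla f(x^k)=g^k\qquad(k<N).$$

*Step 4: the algorithm follows the sequence.* We show by induction on $k<N$ that the $k$th iterate is $x^k$, that $\beta_k=\beta_0$, and that

$$\omega(\mu_k)\ge\sigma^3E_k,\qquad6\mu_k\le\rho_k.\tag{4.7}$$

For small $\delta$, this holds at $k=0$. We may also assume that $x_i^{k+1}\ge x_i^k/2$ and $\rho_{k+1}\ge\sigma\rho_k$ for all $k$.

Suppose that the claim holds at some $k<N-1$. Every entry of $x^k$ exceeds $2\mu_k$, because $y_i^k>2\mu_0$ and $w_i^k\ge\rho_k/e$. Hence smoothing is inactive at $x^k$ and $x^{k+1}$, and in (4.1) we have $\tilde g=g^k$ and $\kappa_i=\kappa_i^k$.

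By (4.5) and (4.7), $\kappa_i^k(v_i^k)^2\le\omega(\mu_k)$. So the maximum in (4.1) equals $\beta_0+\kappa_i^k$, and the trial step is $v^k$. Since $f(x^{k+1})-f(x^k)=\langle g^k,v^k\rangle$, the Taylor remainder of $H$ along this step is minus that of the penalty. By (4.6) and (4.5), it is at most

$$\tfrac12\sum_i\kappa_i^k(v_i^k)^2\le\tfrac12\beta_0\|v^k\|^2.$$

Thus (4.2) holds and the step is accepted. It remains to check (4.7) at $k+1$.

- If $\mu$ is reduced, then $\omega(\mu_k)\ge D_k\ge E_k$. Hence $\omega(\mu_{k+1})\ge\sigma^3\omega(\mu_k)\ge\sigma^3E_{k+1}$, and $6\mu_{k+1}\le\sigma\rho_k\le\rho_{k+1}$.
- If $\mu$ is kept, the first inequality persists because $E_k$ is nonincreasing. In case (ii) we also have $\mu_k^3\lesssim D_k\lesssim\xi^2\delta^2\rho_k\le\xi^2\rho_k^3$. For small $\xi$, this gives $6\mu_{k+1}\le\sigma\rho_k\le\rho_{k+1}$.

This completes the induction.

Now fix $\xi$. For $k<N$, truncation has no effect, so each $z^k$ is one of $x^0,\dots,x^k$. In case (i), $\|G(x^k)\|_\infty\ge\|g^k\|_\infty\gtrsim\delta$ and $N\asymp\delta^{-2}$. In case (ii), $\partial f(x^k)=\{g^k\}$, we have $\|g^k\|_\infty\gtrsim\delta$ by (4.4), and $N\asymp\delta^{-3}$. Taking $\delta$ to be a large constant multiple of $\epsilon$ proves the theorem. □

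The cubic order in (ii) belongs to the algorithm and not to the problem. The function $\varphi(|t|)-\varphi'(0)|t|$ has a Lipschitz derivative. So for $p=1$, the objective is a smooth function plus a multiple of $\|x\|_1$, and the proximal gradient method needs only $O(\epsilon^{-2})$ iterations; see, for example, [11, Theorem 5.1].

## 5. Conclusions

The orders $\epsilon^{-2}$ and $\epsilon^{-3}$ in [2] are exact for the two SQR algorithms, already in fixed dimension and with bounded level sets. Global Lipschitz continuity does not improve the second order.

For penalties satisfying $(B_\varphi)$, other algorithms find scaled stationary points with a smaller exponent, uniformly in $n$. The complexity is that of a smooth problem with at most $\lceil\Delta/c\rceil-1$ variables, and this number is attained. We have not determined the exponent for deterministic algorithms with $s\in\{2,3\}$ or for randomized algorithms with $2\le s\le5$, although the equivalence holds there too. The constants in the faster methods grow rapidly with $s$, so these methods mark the limit of worst-case improvement and are not practical proposals.

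## Appendix A. Penalty functions and the constant $c$

The six penalties in [2] are $\lambda t$, $\lambda\log(1+at)$, $\lambda at/(1+at)$, $\lambda^2-(\lambda-t)_+^2$, SCAD and MCP. Assumption $(A_\varphi)$ is verified for them in [2, Appendix A]. Each is concave, vanishes at $0$, is not identically zero, and is $C^2$ except at two points at most. So $(B_\varphi)$ holds. The first three also have $\varphi'>0$ everywhere.

For $\varphi(t)=\lambda t$ and $p<1$, the infimum in (1.2) is attained at $t=(2\lambda(1-p)/L)^{1/(2-p)}$. This gives

$$c=\frac L8\Big(\frac{2-p}{1-p}\Big)^2\Big(\frac{2\lambda(1-p)}L\Big)^{2/(2-p)}.$$

For $p=1$ and $L\ge\alpha$, the function $Lt^2/2+\varphi(t)$ is convex. The infimum is then the limit at $0$, and $c=\varphi'(0)^2/(2L)$.

## Appendix B. Proofs of propositions

**Proof of Proposition 2.2.** We use two elementary operations, with a parameter $\delta>0$.

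First, let $Z$ be a compact convex cell of diameter at most $\delta$. One query gives an affine model of $h$ with error at most $\delta^2/2$ on $Z$. Minimizing it and querying again gives a point $v_Z\in Z$ whose value is known and is at most $\min_Zh+\delta^2$.

Second, call $\lceil2\delta^2/\epsilon^2\rceil$ consecutive steps $u\mapsto u-\nabla h(u)$ a *run*. The function $h$ is nonincreasing along the polygonal path of a run. A run either meets a point with $\|\nabla h\|\le\epsilon$, where we stop, or lowers $h$ by more than $\delta^2$.

*Deterministic method.* We maintain a box $X$ and a point $u\in X$ with $h(u)\le h(0)$ and $h(u)<\min_{\partial X}h$. Initially $X=[-1,1]^d$ and $u=0$.

Let $\ell$ be the longest side of $X$, and let $E$ be the cross section that bisects this side. Set $\delta^{d+1}=\ell^{d-1}\epsilon^2$, and divide $E$ into $O(1+(\ell/\delta)^{d-1})$ cells. Make a run from the best of $u$ and the points $v_Z$. The run stays inside $X$. Unless it stops, it ends at a value below $\min_Eh$. Keep its endpoint and the half of $X$ containing it.

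This round costs $O(1+(\ell/\epsilon)^{2(d-1)/(d+1)})$ queries, and $\ell$ halves every $d$ rounds. Once $\operatorname{diam}X\le\epsilon$, we have $\|\nabla h(u)\|\le\epsilon$, because $X$ contains an interior minimizer. Summing the costs proves both deterministic bounds.

*Randomized method.* Set $\delta=\epsilon^{4/(d+4)}$, and divide $[-1,1]^d$ into $P\asymp\delta^{-d}$ equal closed cubes of diameter at most $\delta$. Put $T=\lceil\sqrt P\rceil$ and sample $2T$ cells independently and uniformly. Let $u$ be the best of $0$ and the sampled points $v_Z$.

Call a cell *low* if $h(v_Z)<h(u)$. With probability at least $1-(1-T/P)^{2T}\ge1-e^{-2}$, fewer than $T$ cells are low. We abort if we ever find $T$ of them.

A run from $u$ either stops or reaches $u'$ with $h(u')<h(u)-\delta^2$. Every cell meeting $\{h\le h(u')\}$ is low. Starting from a cell that contains $u'$, explore all low cells joined to it by a chain of touching low cells. This takes $O(T)$ queries.

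Let $u''$ be the best of $u'$ and the points $v_Z$ of these cells. A run from $u''$ stays in $\{h\le h(u')\}$, and hence in the explored cells. There $h\ge h(u'')-\delta^2$, so the run must stop. The total cost is $O(T+\delta^2/\epsilon^2)=O(\epsilon^{-2d/(d+4)})$. □

**Proof of Proposition 2.3.** The Moreau envelope removes the constraints, but evaluating it requires an inner minimization. We replace it by one-query approximations, glued by a partition of unity of Whitney type [18]. Implicit constants depend only on $d$, and not on the small number $\theta=\theta(d)$ chosen below. Let $\epsilon\le1$.

Given $g$, let $\Pi$ be the projection onto $[0,1]^d$, and put

$$e(v)=\min_{u\in[0,1]^d}\Big\{\theta^2g(u)+\frac12\|u-v\|^2\Big\}.$$

The problem is strongly convex, and its minimizer $P(v)$ is $(1-\theta^2)^{-1}$-Lipschitz in $v$. Thus $\nabla e(v)=v-P(v)$ is $3$-Lipschitz. Write $\varrho(v)=\|\nabla e(v)\|$.

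Replace $g$ by its linearization at $\Pi v$. One query gives the resulting value $\hat e(v)$ and minimizer $\hat P(v)=\Pi(v-\theta^2\nabla g(\Pi v))$. We have $P(v)=\Pi(v-\theta^2\nabla g(P(v)))$ and $\|\Pi v-P(v)\|\le\varrho(v)$. Hence, for small $\theta$,

$$\|\hat P-P\|\le\theta^2\varrho,\qquad|\hat e-e|\le\tfrac12\theta^2(1+\theta^2)^2\varrho^2\le\theta^2\varrho^2.\tag{B.1}$$

The vector $v-\theta^2\nabla g(\Pi v)-\hat P(v)$ is normal to the cube at $\hat P(v)$. So the residual of $g$ at $\hat P(v)$ is at most $2\varrho(v)/\theta^2$.

Put $r=\epsilon+\varrho$ and $\hat r(v)=\epsilon+\|v-\hat P(v)\|$. Then $r$ is $3$-Lipschitz and $|\hat r/r-1|\le\theta^2$. Call a dyadic cube $Z$, with center $v_Z$ and side $\ell_Z$, *selected* if

$$\tfrac12\theta\hat r(v_Z)\le\ell_Z\le4\theta\hat r(v_Z).$$

Let $2Z$ be the concentric cube with twice the side. Over a distance $O(\theta r)$, the function $\hat r$ changes by a factor $1+O(\theta)$. For small $\theta$, this has two consequences.

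- Every $v$ lies in a selected cube, namely a dyadic cube containing it with $\theta\hat r(v)\le\ell_Z<2\theta\hat r(v)$.
- If $Z$ is selected and $v\in2Z$, then $\theta\hat r(v)/4\le\ell_Z\le8\theta\hat r(v)$.

Thus $v$ lies in $2Z$ for only $O(1)$ selected cubes, and they can be listed with $O(1)$ queries.

Translate and dilate one fixed cutoff to obtain $\chi_Z$, equal to $1$ on $Z$ and supported in $2Z$. The functions $\pi_Z=\chi_Z/\sum_{Z'}\chi_{Z'}$, taken over selected cubes, form a smooth, locally finite partition of unity. They satisfy $\|\nabla^j\pi_Z\|\lesssim(\theta r)^{-j}$ for $j\le2$. Define

$$l_Z(v)=\hat e(v_Z)+\langle v_Z-\hat P(v_Z),v-v_Z\rangle,\qquad h_1=\sum_Z\pi_Zl_Z.$$

An exact query to $h_1$ costs $O(1)$ queries to $g$.

By (B.1) and Taylor's formula, on $2Z$ we have $|l_Z-e|\lesssim\theta^2r^2$ and $\|\nabla l_Z-\nabla e\|\lesssim\theta r$. To differentiate $h_1$ at $v$, first subtract from every $l_Z$ the linearization of $e$ at $v$. This gives

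$$\|\nabla h_1-\nabla e\|\lesssim\theta r,\qquad\|\nabla^2h_1\|\lesssim1.$$

Fix $\theta$ so that $\|\nabla h_1-\nabla e\|\le r/2$. Then $\|\nabla h_1(v)\|\le\epsilon$ implies $\varrho(v)\le3\epsilon$, so $\hat P(v)$ has residual at most $6\epsilon/\theta^2$.

Finally, $\|\nabla e(v)-v\|\le\sqrt d$ gives $\|\nabla h_1(v)-v\|\le\|v\|/2+2\sqrt d$. Integrating along rays, we get

$$h_1(v)-h_1(0)\ge\|v\|^2/4-2\sqrt d\,\|v\|.$$

So $h(u)=h_1(9\sqrt d\,u)/C_0$ is admissible for a suitable $C_0=C_0(d)$. Solving its task to accuracy $9\sqrt d\,\epsilon/C_0$ and making one more query yields a point with residual at most $6\epsilon/\theta^2$. Rescaling $\epsilon$ completes the proof. □

**Proof of Proposition 4.2.** Define the Weierstrass-type curve $\Gamma:\mathbb R\to\mathbb C^2$ by

$$\Gamma(t)=\Big(\sum_{j\ge0\text{ even}}3^{-j}e^{\mathrm i9^jt},\ \sum_{j\ge1\text{ odd}}3^{-j}e^{\mathrm i9^jt}\Big).$$

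It is bounded, and

$$\|\Gamma(t)-\Gamma(t')\|\le\sum_j3^{-j}\min\{2,9^j|t-t'|\}\lesssim|t-t'|^{1/2}.$$

For $0<|t-t'|\le1$, choose $j\ge0$ with $\vartheta=9^j|t-t'|\in(\pi/9,\pi]$. Consider the component containing the $j$th term. The lower terms change by at most $3^{-j}\vartheta/8$ in total, and the higher terms by at most $3^{-j}/4$. So the component changes by at least

$$3^{-j}\big(2\sin(\vartheta/2)-\vartheta/8-1/4\big)\ge3^{-j}/20.$$

The last inequality follows by concavity from its two endpoint cases. Therefore $\|\Gamma(t)-\Gamma(t')\|\asymp|t-t'|^{1/2}$ for $|t-t'|\le1$.

Put $Z(\tau)=\Gamma(\int_0^\tau a^2)$, and let $Z_1$ be its convolution with a fixed smooth probability density supported in $[-1,1]$. Since $\|Z(\tau+u)-Z(\tau)\|\lesssim a(\tau)$ for $|u|\le1$, we have

$$\|Z_1-Z\|+\|Z_1'\|+\|Z_1''\|\lesssim a,$$

with a constant independent of $K\ge1$. Define

$$Y(\tau)=\big(Z_1(\tau),\,a(\tau)e^{\mathrm i\tau/K}\big)\in\mathbb C^3=\mathbb R^6.$$

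Then $\|Y'\|,\|Y''\|\lesssim a$. The hypotheses give $a\lesssim1$ on $[0,T]$, so $\|Y\|\lesssim1$.

Let $0\le\tau<\tau'\le T$, and put $\ell=\tau'-\tau$ and $I=\int_\tau^{\tau'}a^2\le1$. If $\ell\ge K$, then $I\ge Ke^{-2}\max\{a(\tau),a(\tau')\}^2$. Hence $\|Y(\tau')-Y(\tau)\|$ differs from $\|Z(\tau')-Z(\tau)\|\asymp\sqrt I$ by $O(\sqrt{I/K})$. Fixing a large absolute constant $K$ proves the claim in this range.

If $\ell\le K$, then $I\asymp\ell\,a(\tau)^2$. The last component of $Y$ changes by at least $a(\tau)\sin(\ell/K)\gtrsim\ell\,a(\tau)$. The bound on $Y'$ gives the matching upper estimate. Since $\ell\asymp\min\{1,\ell\}$ in this range, the claim follows. □
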